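# Markov neighborhood regression without sparsity: a sharp interaction threshold for inference in high-dimensional logistic models

Claude

*Autonomous unpublished manuscript*

Markov neighborhood regression assumes both a sparse feature graph and a sparse regression vector. This article determines when the second assumption can be dropped in logistic regression. The features follow a mixed graphical model with bounded neighborhoods and parameters, whose binary part is an Ising model with degree at most $d$ and interactions at most $\theta$ in magnitude. The coefficients are arbitrary, provided that the linear predictor has a bounded second moment and some continuous feature has a coefficient bounded away from zero. If $(d-1)\tanh\theta<1$ and $\log p\le n^{o(1)}$, every coefficient has a uniformly asymptotically valid confidence interval of length $O(n^{-1/2})$, although the graph is unknown. If $(d-1)\tanh\theta>1$ and $p\ge n^9$, there are graphs for which no estimator is uniformly consistent, even when the feature distribution is known. The boundary is the uniqueness threshold of the Ising model on the $d$-regular tree.

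**KEYWORDS**
confidence interval, dense regression, graphical model, noncollapsibility, phase transition

## 1 | INTRODUCTION

In many biomedical studies, a binary outcome is related to $p$ mixed features, such as expression levels and mutations, with $p$ far above the sample size $n$. Confidence intervals for individual coefficients can be obtained by the desparsified Lasso,¹ double selection,² weighted debiasing,³ or Markov neighborhood regression (MNR).⁴ Sun and Liang⁵ extended MNR to generalized linear models whose features form a mixed graphical model. The theory for all of these methods allows at most about $\sqrt n$ nonzero coefficients, which excludes outcomes affected by many weak features.

Less is known without sparsity. In linear regression, a sparse model for the feature of interest can replace a sparse regression vector,⁶ and Xiong et al⁷ recently gave a neighborhood method of this kind. In logistic regression, a model for the features permits a test that a coefficient is zero.⁸˒⁹ Intervals for nonzero coefficients are available for Gaussian features when $p$ is proportional to $n$.¹⁰ To our knowledge, no existing result gives root-$n$ intervals for a dense logistic model with dependent mixed features and $p$ polynomially larger than $n$.

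This article shows that the answer depends on the strength of the interactions among the binary features. We assume bounded neighborhoods and parameters, a linear predictor with bounded second moment, and one continuous feature with a non-negligible effect. Below the tree uniqueness threshold, a modified MNR method gives root-$n$ normal inference for every coefficient when $\log p\le n^{o(1)}$. Above it, consistent estimation is impossible in the worst case once $p\ge n^9$. The same threshold is known to separate easy from hard instances of approximate counting in antiferromagnetic spin systems.¹¹˒¹² The transition found here is informational. It is also unrelated to graph estimation, which is feasible on both sides.¹³

The proofs borrow several ideas. The positive result uses a complex version of Weitz's recursion,¹¹˒¹⁴ the connection between zero-free partition functions and normal approximation,¹⁵ and higher-order orthogonal scores.¹⁶˒¹⁷ Its screening step uses a residual covariance as in Reference 18, and its last step uses a doubly centered equation as in Reference 19. The negative result uses the bridge distribution of Wang and Louis²⁰ and the phases of Ising models on random regular graphs.¹²˒²¹

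Section 2 reviews MNR and defines the model. Sections 3 and 4 treat the two sides of the threshold, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 | A BRIEF REVIEW OF THE MNR METHOD AND ITS OMITTED TERM

We observe $n$ independent copies of $(Y,\boldsymbol X)$, where

$$P(Y=1\mid \boldsymbol X)=\sigma(\eta),\qquad \eta=\beta_0+\beta_1X_1+\cdots+\beta_pX_p,\qquad \sigma(y)=\frac1{1+e^{-y}}. \tag{1}$$

For inference on $\beta_j$, MNR fits a logistic regression on a small set $D$ consisting of $j$, its estimated Markov blanket, and the selected variables. Under the conditions of Reference 5, $D$ contains all relevant features. In a dense model, the fit omits a term $V$ whose variance need not vanish. Such an omission attenuates the fitted coefficients even when $V$ is independent of $\boldsymbol X_D$.²²

Whether the attenuation can be undone depends on the law of $V$. If $V$ is normal with variance $v$, the link becomes

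$$\sigma_v(y)=E\,\sigma(y+\sqrt v\,G),\qquad G\sim N(0,1),$$

and its shape identifies $v$. On the other hand, for every $\lambda>1$ there is a *bridge* variable $V$ such that²⁰

$$E\,\sigma(\lambda y+V)=\sigma(y)\quad\text{for all }y. \tag{2}$$

This omitted term rescales all coefficients and leaves no trace. We therefore need to know which laws a sum of undetectably weak effects can have in a graphical model.

Write $\boldsymbol X=(\boldsymbol Z,\boldsymbol W)$, with $\boldsymbol Z$ binary and $\boldsymbol W$ continuous. Fix constants $d\ge2$, $\theta>0$, $K\ge\max(d,\theta)$ and $B>b_0>0$.

**Assumption 1** (Binary features). The vector $\boldsymbol Z$ has entries $\pm1$ and law proportional to $\exp\{\sum_l h_lz_l+\sum_{l<k}\theta_{lk}z_lz_k\}$. Here $|h_l|\le K$ and $|\theta_{lk}|\le\theta$, and each node has at most $d$ nonzero interactions.

**Assumption 2** (Mixed graph). We have $\boldsymbol W=\boldsymbol w_0+A\boldsymbol Z+\Xi$, with $\Xi\sim N(0,\Gamma)$ independent of $\boldsymbol Z$ and $\Gamma\succeq I/K$. The absolute entries of $\boldsymbol w_0$, and the absolute row and column sums of $A$ and $\Gamma$, are at most $K$. The joint density then has the pairwise form²³

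$$f(\boldsymbol x)\propto\exp\Big\{\sum_l\big(\alpha_lx_l-\tfrac12\omega_lx_l^2\big)+\sum_{l<k}J_{lk}x_lx_k\Big\}, \tag{3}$$

with $\omega_l=0$ at binary nodes. Each Markov blanket $\xi_l=\{k:J_{lk}\ne0\}$ has at most $K$ elements, and $|\alpha_l|,|J_{lk}|\le K$.

**Assumption 3** (Signal). We have $E\eta^2\le B^2$, and $|\beta_l|\ge b_0$ for some continuous feature $X_l$, whose identity is unknown.

Let $\mathcal P$ be the class of distributions satisfying (1) and Assumptions 1 to 3. All $p$ coefficients may be nonzero.

## 3 | ROOT-$n$ INFERENCE BELOW THE THRESHOLD

The method first fits a subset regression with link $\sigma_v$, which estimates the coefficients at a slow polynomial rate. It then refines the coefficient of one strong continuous feature $X_j$, called the *anchor*. Every other coefficient is recovered from its ratio to $\beta_j$.

The anchor step must tolerate small departures of the omitted term from normality. Fix an integer $m$ and a smooth, compactly supported function $\chi:\mathbb R\to[0,1]$ equal to one on $[-2B,2B]$. Given a variance $\tilde v$ and a normal density $\hat\phi$, define

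$$\psi_b(x,u)=\chi(u)\Big\{x\,\sigma_{\tilde v}'(bx+u)-\sum_{\nu=1}^m c_\nu(b,u)\,\sigma_{\tilde v}^{(\nu)}(bx+u)\Big\}, \tag{4}$$

where the $c_\nu(b,u)$ minimize the $L^2(\hat\phi(x)dx)$ norm of the expression in braces.

The ratio step uses the fact that, at $r=\beta_l/\beta_j$, the predictor depends on $(X_j,X_l)$ only through $X_j+rX_l$. Let $\mu_{l,r}$ be the conditional mean of $X_l$ given this sum and the other $p-2$ features. For $i\in\{j,l\}$, put $H_i=\alpha_i+\sum_{k\ne j,l}J_{ik}X_k$, and let

$$Q_r=(r\omega_j+J_{jl})(X_j+rX_l)+H_l-rH_j.$$

A change of variables in (3) gives

$$\mu_{l,r}=\begin{cases}\tanh Q_r,& X_l\text{ binary},\\ Q_r/(\omega_jr^2+2J_{jl}r+\omega_l),& X_l\text{ continuous}.\end{cases} \tag{5}$$

The denominator is a quadratic form in $\Gamma^{-1}$ and is at least $1/K$. Only $X_j$, $X_l$ and their Markov blankets enter (5).

---

**Algorithm 1.** Markov neighborhood regression for dense logistic models

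Divide the sample into five parts of size $n_1=\lfloor n/5\rfloor$. Let $\mathbb P_i$ denote the average over part $i$.

**(a)** (*Markov blanket estimation*) On part 1, regress each $X_l$ on its best subset $\hat\xi_l$ of at most $K$ other features. Use least squares for continuous nodes. For binary nodes, use conditional likelihood with parameters in $[-K,K]$. This gives an estimate $\hat\mu_l$ of $\mu_l=E(X_l\mid\boldsymbol X_{-l})$ and estimates of the parameters in (3), with $1/\hat\omega_l$ the mean squared residual at a continuous node.

**(b)** (*Screening*) Compute $\hat T_l=\mathbb P_2[(X_l-\hat\mu_l)Y]$. Let $j$ maximize $|\hat T_l|$ over the continuous features, and set
$$D=\{j\}\cup\hat\xi_j\cup\{l:|\hat T_l|\ge n^{-1/8}\}.$$

**(c)** (*Subset regression*) Let $(\tilde\eta,\tilde v)$ minimize $\mathbb P_3\{Y-\sigma_v(L)\}^2$ over $v\in[0,B^2]$ and affine functions $L$ of $\boldsymbol X_D$ with $\mathbb P_3L^2\le2B^2$. Let $\tilde b_l$ be the coefficient of $X_l$ in $\tilde\eta$.

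**(d)** (*Anchor*) Put $\hat R=X_j-\hat\mu_j$ and $\hat U=\tilde\eta-\tilde b_j\hat R$. Let $\hat\phi$ be the $N(0,1/\hat\omega_j)$ density. Define $\hat\beta_j$ as the root, within $1/\log n$ of $\tilde b_j$, of $\mathbb P_4\Psi_b=0$, where
$$\Psi_b=\psi_b(\hat R,\hat U)\{Y-\sigma_{\tilde v}(b\hat R+\hat U)\}.$$

**(e)** (*Other coefficients*) For $l\ne j$, put $\tilde\eta_r=\tilde\eta+(r\tilde b_j-\tilde b_l)X_l$, and let $\hat\mu_{l,r}$ be (5) with the estimates from step (a). Define $\hat r$ as the root, within $1/\log n$ of $\tilde b_l/\tilde b_j$, of $\mathbb P_5\Omega_r=0$, where
$$\Omega_r=(X_l-\hat\mu_{l,r})\{Y-\sigma_{\tilde v}(\tilde\eta_r)\}.$$
Set $\hat\beta_l=\hat r\hat\beta_j$.

---

The standard error of $\hat\beta_j$ is $\hat s_j=(\mathbb P_4\Psi_b^2/n_1)^{1/2}/|\mathbb P_4\partial_b\Psi_b|$, evaluated at the root. Define $\hat s_{\rm ratio}$ from $\Omega_r$ in the same way, and put $\hat s_l^2=\hat\beta_j^2\hat s_{\rm ratio}^2+\hat r^2\hat s_j^2$ for $l\ne j$. The output is arbitrary if a step is undefined.

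**Theorem 1** (Validity of Algorithm 1). *Suppose that $(d-1)\tanh\theta<1$ and $\log p\le n^{o(1)}$. There is $m_0=m_0(d,\theta,K)$ such that, for each fixed $m\ge m_0$,*

$$\sup_{P\in\mathcal P}\ \max_{1\le l\le p}\ \sup_t\Big|P\Big(\frac{\hat\beta_l-\beta_l}{\hat s_l}\le t\Big)-P(G\le t)\Big|\to0 .$$

*Moreover, $\sup_{P\in\mathcal P}\max_lP(\hat s_l>Cn^{-1/2})\to0$ for a constant $C$ depending only on $d,\theta,K,B,b_0$ and $m$.*

*Remark 1* (Role of the anchor). The second half of Assumption 3 cannot simply be deleted, even for independent features. Let $\eta=\beta Z_1+\boldsymbol g^T\boldsymbol W$, with $\beta>0$, $\boldsymbol W\sim N(0,I_{p-1})$, and the prior $\boldsymbol g\sim N(0,vI/(p-1))$. Given the features, the $n$ values of $\boldsymbol g^T\boldsymbol W$ are normal, with covariance within $O_P(n/\sqrt p)$ of $vI_n$ in Frobenius norm. If $p/n^2\to\infty$, they are therefore indistinguishable from independent noise. Since $\sigma_v(\pm\beta)=\sigma(\pm\beta')$ for some $\beta'<\beta$, the data cannot separate this model from $\eta=\beta'Z_1$.

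*Remark 2* (Odds ratio scale). The odds ratio between two adjacent binary features, given the other binary features, is $e^{4\theta_{lk}}$. For $d\ge3$, the threshold corresponds to an odds ratio of $\{d/(d-2)\}^2$ or its reciprocal. This equals 9 for $d=3$ and 4 for $d=4$. For chains ($d=2$), Theorem 1 covers every fixed $\theta$.

## 4 | IMPOSSIBILITY ABOVE THE THRESHOLD

Above the threshold, a large group of binary features can switch collectively between two phases. A small external field makes one phase rare, so the group average behaves like the indicator of a rare mutation. With many such groups, weak effects can add up to the bridge variable in (2), while no group is seen in its rare phase twice.

**Theorem 2** (No consistent estimator). *Suppose that $(d-1)\tanh\theta>1$ and $p\ge n^9$. Fix $b_1$, $b_2$ and $\lambda>1$ with $|b_1|\ge b_0$ and*

$$\lambda^2(b_1^2+b_2^2)+(\lambda^2-1)\pi^2/3<B^2. \tag{6}$$

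*For all large $n$, there is a feature distribution, with $X_1$ continuous and $X_2$ binary, for which the following holds. The model $P_0$ with $\eta=b_1X_1+b_2X_2$ belongs to $\mathcal P$. There is a prior $\Pi$ on members of $\mathcal P$, all having this feature distribution and $(\beta_1,\beta_2)=\lambda(b_1,b_2)$, such that*

$$\Big\|P_0^{\,n}-\int P^n\,d\Pi(P)\Big\|_{TV}\to0 .$$

Condition (6) can always be met because $B>b_0$. By the usual testing argument, every estimator satisfies

$$\sup_{P\in\mathcal P}P\big\{|\hat\beta_l-\beta_l|\ge(\lambda-1)|b_l|/2\big\}\ge\tfrac12-o(1),\qquad l=1,2,$$

even if it is given the feature distribution. Likewise, an interval for $\beta_l$ with coverage $1-\alpha$ over $\mathcal P$ has length at least $(\lambda-1)|b_l|$ with probability at least $1-2\alpha-o(1)$ under $P_0$. Thus it fails to shrink even when the true model has only two relevant features.

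*Remark 3* (Linear regression). In a linear model, $\beta_l=E[(X_l-\mu_l)Y]/E(X_l-\mu_l)^2$ at every interaction strength. The obstruction in Theorem 2 comes from the logistic link and has no counterpart there.

## 5 | DISCUSSION

Suppose that $p\ge n^9$, $\log p\le n^{o(1)}$ and $(d-1)\tanh\theta\ne1$. Theorems 1 and 2 then leave only two possibilities for the class $\mathcal P$: root-$n$ normal inference, or no uniformly consistent estimation. In the first case, the whole feature graph replaces sparsity of the regression, because it forces the omitted term to be nearly normal.

The critical case $(d-1)\tanh\theta=1$ remains open. Theorem 2 concerns the least favorable graph, and its exponent 9 has not been optimized. It does not cover the smaller classes in which $\eta$ is required to be uniformly bounded or uniformly sub-Gaussian.

Algorithm 1 is meant to establish attainability. It uses best subsets and a nonconvex fit, relies on the exact logistic link, and may have a very large variance constant. No numerical study is reported here.

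## APPENDIX A

### A.1 Properties of the features below the threshold

Sections A.1 and A.2 assume $(d-1)\tanh\theta<1$. Positive constants $c,C$ depend only on $d,\theta,K,B,b_0,m$ and may change between occurrences. "With high probability" means with probability tending to one uniformly over $\mathcal P$.

A *form* is an affine function $L$ of $\boldsymbol X$. Its *slopes* are the coefficients of the features, and $\|L\|=(EL^2)^{1/2}$.

Both sides of the threshold are governed by the function

$$\mathcal M_J(h)=\frac12\log\frac{\cosh(h+J)}{\cosh(h-J)},\qquad \mathcal M_J'(h)=\frac{\sinh 2J}{\cosh2h+\cosh2J}. \tag{A1}$$

**Lemma 1.** *There is $r_0>0$ with the following property. Let $\mathcal Z(\boldsymbol h)$ be the partition function of any Ising model with degree at most $d$, real interactions bounded by $\theta$, and complex fields $\boldsymbol h$. Then $\mathcal K=\log\mathcal Z$ is analytic on $\|\mathrm{Im}\,\boldsymbol h\|_\infty<r_0$. On $\|\mathrm{Im}\,\boldsymbol h\|_\infty\le r_0/3$, for all complex vectors $a,b,g$,*

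$$\begin{aligned}|\nabla^2\mathcal K[a,b]|&\le C\min\{\|a\|_1\|b\|_\infty,\ \|a\|_2\|b\|_2\},\\ |\nabla^3\mathcal K[a,b,g]|&\le C\|g\|_\infty\min\{\|a\|_1\|b\|_\infty,\ \|a\|_2\|b\|_2\}.\end{aligned}\tag{A2}$$

*Proof.* Choose $\epsilon_0\in(0,\pi/8)$ so that $\kappa=\tanh\theta/\cos2\epsilon_0$ satisfies $(d-1)\kappa<1$. Put $r_0=\epsilon_0\{1-(d-1)\kappa\}$. If $|\mathrm{Im}\,h|\le\epsilon_0$ and $|J|\le\theta$, the denominator of $\mathcal M_J'$ has real part at least $\cos(2\epsilon_0)(1+\cosh2J)$. Hence $|\mathcal M_J'|\le\kappa$ and $|\mathrm{Im}\,\mathcal M_J|\le\kappa\epsilon_0$ on this strip.

Let $\mathcal Z_l^\pm$ be the part of $\mathcal Z$ with $z_l=\pm1$. We claim that, whenever $\|\mathrm{Im}\,\boldsymbol h\|_\infty\le r_0$,

$$\mathcal Z\ne0,\qquad \mathcal Z_l^+/\mathcal Z_l^-=e^{2h_l^*}\quad\text{with}\quad|\mathrm{Im}\,h_l^*|\le r_0+\deg(l)\kappa\epsilon_0 .$$

Use induction on the number of nodes, starting from the empty graph. The quantity $e^{\mp h_l}\mathcal Z_l^\pm$ is a partition function on the graph without $l$, with the field at each neighbor $k$ shifted by $\pm\theta_{lk}$. It is nonzero by induction.

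Switch these shifts from minus to plus, one neighbor at a time. The switch at $k$ multiplies the partition function by $\exp\{2\mathcal M_{\theta_{lk}}(h_k^*)\}$, where $h_k^*$ refers to the current smaller model with no shift at $k$. There $k$ has degree at most $d-1$, so $|\mathrm{Im}\,h_k^*|\le\epsilon_0$. Thus $h_l^*=h_l+\sum_k\mathcal M_{\theta_{lk}}(h_k^*)$ obeys the claimed bound.

In particular $|\mathrm{Im}\,h_l^*|<\pi/4$. This gives $\mathcal Z=\mathcal Z_l^-(1+e^{2h_l^*})\ne0$ and $|\partial_l\mathcal K|=|\tanh h_l^*|\le1$.

On $\|\mathrm{Im}\,\boldsymbol h\|_\infty\le2r_0/3$, Cauchy's estimate for $\partial_l\mathcal K$ in direction $b$ shows that the Hessian has bounded absolute row sums. Being symmetric, it also has bounded spectral norm. A second Cauchy estimate, in direction $g$, gives the bound on $\nabla^3\mathcal K$. ∎

**Lemma 2.** *Let $\Sigma=\mathrm{Cov}(\boldsymbol X)$.*

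*(i) The eigenvalues of $\Sigma$ lie in $[c,C]$, and its absolute row sums are at most $C$.*

*(ii) Every form satisfies $P(|L|>t\|L\|)\le2e^{-ct^2}$. Consequently, $E[L^21_{\mathcal G}]\ge\|L\|^2/2$ whenever $P(\mathcal G)\ge1-c$.*

*(iii) There is $\gamma=\gamma(d,\theta,K)>2$ such that $\Sigma_{DD}^{-1}$ has $\ell_\gamma$ operator norm at most $C$ for every $D$.*

*Proof.* At real fields, (A2) bounds the row sums of $\mathrm{Cov}(\boldsymbol Z)$ and gives $\log E\exp\{a^T(\boldsymbol Z-E\boldsymbol Z)\}\le C\|a\|_2^2$.

The binary graph can be colored with $d+1$ colors, so some independent set carries at least a fraction $1/(d+1)$ of $\|a\|_2^2$. Given the remaining spins, its spins are independent with variances at least $\cosh^{-2}(K+d\theta)$. Hence $\mathrm{Var}(a^T\boldsymbol Z)\ge c\|a\|_2^2$.

Any form can be written as

$$L=\text{constant}+(g_Z+A^Tg_W)^T\boldsymbol Z+g_W^T\Xi , \tag{A3}$$

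where $(g_Z,g_W)$ are its slopes. Assumption 2 now gives (i) and the tail bound in (ii). The rest of (ii) follows from the Cauchy-Schwarz inequality.

For (iii), the matrix $I-\Sigma_{DD}/C$ has $\ell_2$ norm at most $1-c/C$ and $\ell_\infty$ norm at most 2. By the Riesz-Thorin theorem, its $\ell_\gamma$ norm is bounded away from one if $\gamma$ is close enough to 2. Sum the Neumann series. ∎

### A.2 Proof of validity of Algorithm 1

Section A.2.1 analyzes the omitted term. Sections A.2.2 and A.2.3 treat steps (a) to (c), and Section A.2.4 proves Theorem 1.

#### A.2.1 Normal approximation of the omitted term

**Definition 1** (Diffuse form). Let $\boldsymbol L=(L_1,\dots,L_k)$ and $V$ be forms of norm at most $C$, with $k\le C$, and let $v\ge0$. We call $V$ *$\varepsilon$-diffuse relative to $(\boldsymbol L,v)$* if its slopes and the numbers $EV$, $\mathrm{Cov}(V,L_i)$ and $\mathrm{Var}(V)-v$ are all at most $C\varepsilon$ in absolute value.

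The forms $L_i$ may have large slopes and be far from normal.

**Lemma 3.** *Let $V$ be $\varepsilon$-diffuse relative to $(\boldsymbol L,v)$, with $\varepsilon$ sufficiently small. Put $\rho=\varepsilon^{-1/9}$ and*

$$\mathcal F(s,t)=e^{vt^2/2}E\exp(\mathrm i s^T\boldsymbol L+\mathrm i tV).$$

*Then $|\mathcal F(s,t)|\le C$ for all $s\in\mathbb R^k$ and $t\in\mathbb C$ with $|s|,|t|\le\rho$.*

*Proof.* Let $a_i$ and $\delta$ be the coefficient vectors of $\boldsymbol Z$ in the representations (A3) of $L_i$ and $V$. Their $\ell_2$ norms are bounded, and $\|\delta\|_\infty\le C\varepsilon$. The set $S=\{l:\max_i|a_{il}|>\varepsilon^{1/3}\}$ has at most $C\varepsilon^{-2/3}$ elements.

Given $\boldsymbol Z_S=z$, the other spins form an Ising model covered by Lemma 1. Changing $z$ moves its real fields by at most $2d\theta|S|$ in $\ell_1$ norm. Integrating (A2) along this move shows that

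$$E(V\mid z),\qquad \mathrm{Cov}(V,L_i\mid z),\qquad \mathrm{Var}(V\mid z)-v \tag{A4}$$

vary with $z$ by at most $C|S|\varepsilon\le C\varepsilon^{1/3}$. The direct contribution $\delta_S^Tz$ to the first quantity obeys the same bound. By Definition 1 and the laws of total expectation and covariance, all the quantities in (A4) are $O(\varepsilon^{1/3})$ for every $z$.

The conditional expectation of $\exp(\mathrm is^T\boldsymbol L+\mathrm itV)$ involves the field perturbation $g=\mathrm i(\sum_is_ia_i+t\delta)$ on the complement of $S$. It satisfies $\|g\|_\infty\le C\rho\varepsilon^{1/3}\le r_0/3$ and $\|g\|_2\le C\rho$. By (A2), the logarithm of the conditional expectation differs from its second-order Taylor polynomial by at most $C\rho^3\varepsilon^{1/3}=C$. The contribution of $\Xi$ is exactly quadratic.

In that polynomial, the terms involving only $s$ have nonpositive real part. By the bounds on (A4), the other terms sum to $-vt^2/2+O(\rho^2\varepsilon^{1/3})$. Exponentiate and average over $z$. ∎

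**Lemma 4.** *In the setting of Lemma 3, fix an integer $m'\ge0$. Let $f(\ell,y)$ be smooth, with all partial derivatives of orders $0$ to $m'+k+3$ bounded by $C(1+|\ell|)$. Suppose that*

$$E\,\partial_y^\nu f(\ell,\sqrt v\,G)=0\qquad\text{for all }\ell\in\mathbb R^k\text{ and }0\le\nu\le m'. \tag{A5}$$

*Then $|Ef(\boldsymbol L,V)|\le C_{m'}\,\varepsilon^{(m'+1)/10}$.*

*Proof.* Put $\Lambda=\log(1/\varepsilon)$. Multiply $f$ by smooth cutoffs in $\ell$ and in $y$, equal to one up to radius $\Lambda$ and zero beyond $2\Lambda$. Call the result $f_1$. By sub-Gaussian tails, this changes $Ef(\boldsymbol L,V)$ and the left side of (A5) by $O(e^{-c\Lambda^2})$.

Write $f_1(\ell,y)=\iint\hat f(s,t)e^{\mathrm is^T\ell+\mathrm ity}\,ds\,dt$. Integration by parts gives

$$\iint|\hat f|\,(|s|+|t|)^{m'+1}\,ds\,dt\le C\Lambda^{k+2}.$$

Also,

$$Ef_1(\boldsymbol L,V)=\iint\hat f(s,t)\,e^{-vt^2/2}\mathcal F(s,t)\,ds\,dt .$$

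Since $|e^{-vt^2/2}\mathcal F|\le1$ at real arguments, the region $|s|>\rho$ contributes at most $C\Lambda^{k+2}\rho^{-m'-1}$.

For $|s|\le\rho$, let $\mathcal T_s$ be the Taylor polynomial of $\mathcal F(s,\cdot)$ of degree $m'$. By Lemma 3 and Cauchy's estimate, the $\nu$th Taylor coefficient is at most $C\rho^{-\nu}$. Hence

$$e^{-vt^2/2}|\mathcal F(s,t)-\mathcal T_s(t)|\le C(|t|/\rho)^{m'+1}\qquad\text{for all real }t.$$

For $|t|\le\rho/2$ this bounds the Taylor remainder. For larger $|t|$ it holds for each of the two terms separately. Replacing $\mathcal F$ by $\mathcal T_s$ therefore costs at most $C\Lambda^{k+2}\rho^{-m'-1}$.

Finally, $\int\hat f(s,t)t^\nu e^{-vt^2/2}dt$ is a constant multiple of the Fourier transform of $\ell\mapsto E\partial_y^\nu f_1(\ell,\sqrt vG)$. So $\mathcal T_s$ contributes $O(\rho^k\Lambda^ke^{-c\Lambda^2})$. Adding the bounds proves the lemma. ∎

#### A.2.2 Accuracy of nodewise regression and screening

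Put $\zeta_n=n^{-1/2}\log(np)=n^{-1/2+o(1)}$.

**Lemma 5.** *With high probability, every parameter estimate in step (a) has error at most $C\zeta_n$, and*

$$|D|\le Cn^{1/4},\qquad \max_{l\notin D}|\beta_l|\le Cn^{-1/8},\qquad |\beta_j|\ge c.$$

*Proof.* Each nodewise loss is convex. Its gradient at the true parameter consists of averages of centered subexponential variables. By Bernstein's inequality, all these averages are at most $\zeta_n$ in absolute value with high probability.

Let $\bar{\boldsymbol X}$ consist of the constant 1 and any set of at most $2K$ features. Over the permitted parameter values supported on this set, the Hessian dominates $\mathbb P_1[w\bar{\boldsymbol X}\bar{\boldsymbol X}^T]$. Here $w=1$ for a continuous node and $w=\cosh^{-2}(K\|\bar{\boldsymbol X}\|_1)$ for a binary node. By Lemma 2, the expectation of this matrix has eigenvalues at least $c$. Bernstein's inequality and a union bound give the same for all the sample matrices.

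Comparing the loss at the estimate with the loss at the truth now bounds the coefficient error by $C\zeta_n$. The mean squared residual at a continuous node is then $1/\omega_l+O(\zeta_n)$, where $1/K\le\omega_l\le K$.

Let $T_l=E[(X_l-\mu_l)Y]$. The preceding bounds and sub-Gaussian concentration give $\max_l|\hat T_l-T_l|\le C\zeta_n$ with high probability. For a continuous node, Stein's identity gives $T_l=\beta_lE\sigma'(\eta)/\omega_l$. For a binary node, with $\eta_{-l}=\eta-\beta_lX_l$,

$$T_l=\tfrac12E\big[(1-\mu_l^2)\{\sigma(\eta_{-l}+\beta_l)-\sigma(\eta_{-l}-\beta_l)\}\big].$$

Lemma 2 gives $\sum_{l\ge1}\beta_l^2\le C$. Moreover, $\eta$ and the nodewise linear predictors have bounded second moments. Hence $c|\beta_l|\le|T_l|\le C|\beta_l|$ in both cases. The three displayed bounds follow, the last by Assumption 3. ∎

#### A.2.3 Accuracy of the subset regression

**Lemma 6.** *(i) For $b\ne0$, $v\ge0$ and any $u$, the functions $x\sigma_v'(bx+u)$ and $\sigma_v^{(\nu)}(bx+u)$, $\nu\ge1$, are linearly independent on every interval.*

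*(ii) For bounded parameters with $v,v'\ge0$ and $|b'|\ge c$,*

$$\int_{-1}^1\{\sigma_v(bx+u)-\sigma_{v'}(b'x+u')\}^2dx\ge c\{(b-b')^2+(u-u')^2+(v-v')^2\}.$$

*Proof.* The function $\sigma_v$ is real analytic. The density $\sigma_v'$ has characteristic function

$$\varphi_v(t)=e^{-vt^2/2}\,\pi t/\sinh(\pi t).$$

A finite linear relation in (i) extends to the whole line. After the substitution $y=bx+u$, it reads $c_0y\sigma_v'+\sum_\nu c_\nu\sigma_v^{(\nu)}=0$. Taking Fourier transforms shows that $c_0\varphi_v'/\varphi_v$ is a polynomial. Since $\varphi_v$ has complex poles, $c_0=0$, and then every $c_\nu$ vanishes.

If the integral in (ii) is zero, the two functions agree on $\mathbb R$. Then $b$ is nonzero and has the sign of $b'$. The poles of $\varphi_v(t/b)$ determine $|b|$, after which the characteristic function determines $u$ and $v$. The three parameter derivatives are $x\sigma_v'$, $\sigma_v'$ and $\sigma_v''/2$. They are continuous up to $v=0$ and linearly independent by (i). This gives (ii) for nearby parameter pairs, and compactness gives it for the others. ∎

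Let $\eta^*$ be the $L^2$ projection of $\eta$ onto the forms in $\boldsymbol X_D$. Put $V^*=\eta-\eta^*$ and $v^*=\|V^*\|^2\le B^2$.

**Lemma 7.** *There is $c_1=c_1(d,\theta,K)>0$ such that, with $\varepsilon=n^{-c_1}$ and with high probability, all slopes of $V^*$ are at most $C\varepsilon$ in absolute value and*

$$\|\tilde\eta-\eta^*\|+|\tilde v-v^*|\le C\varepsilon .$$

*Proof.* Work on the event of Lemma 5. The slopes of $V^*$ equal $\beta_{D^c}$ outside $D$ and $-\Sigma_{DD}^{-1}\Sigma_{DD^c}\beta_{D^c}$ on $D$. By Lemma 2, their maximum absolute value is at most

$$C\|\beta_{D^c}\|_\gamma\le C\varepsilon_1,\qquad \varepsilon_1=n^{-(1-2/\gamma)/8}.$$

Since $|D|\le Cn^{1/4}$, Chebyshev's inequality shows that the sample Gram matrix of $(1,\boldsymbol X_D-E\boldsymbol X_D)$ is consistent in Frobenius norm. With high probability, therefore, $\frac12\|L\|^2\le\mathbb P_3L^2\le2\|L\|^2$ for all forms in $\boldsymbol X_D$. Thus $(\eta^*,v^*)$ is feasible in step (c), and every feasible $L$ has $\|L\|\le2B$.

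The squared loss is bounded and Lipschitz in $(L,v)$. Apply Hoeffding's inequality on a $1/n$-net, which has at most $(Cn)^{|D|+2}$ points. With high probability, the empirical and population risks differ by at most $n^{-1/3}$ throughout the feasible set.

For $F=\sigma_v(L)$ and $F^*=\sigma_{v^*}(\eta^*)$,

$$E(Y-F)^2-E(Y-F^*)^2=E(F-F^*)^2-2E[\{\sigma(\eta^*+V^*)-F^*\}(F-F^*)].$$

The form $V^*$ is $\varepsilon_1$-diffuse relative to $((\eta^*,L),v^*)$. Lemma 4 with $m'=0$ bounds the last term by $C\varepsilon_1^{1/10}$, uniformly in $(L,v)$. Hence

$$E\{\sigma_{\tilde v}(\tilde\eta)-\sigma_{v^*}(\eta^*)\}^2\le C\varepsilon_1^{1/10}.$$

The residual $R=X_j-\mu_j$ is normal and independent of $\boldsymbol X_{-j}$. Write $\tilde\eta=\tilde b_jR+\tilde U$ and $\eta^*=b^*R+U^*$, where $\tilde U$ and $U^*$ are forms in $\boldsymbol X_{-j}$. We have $|b^*|\ge c$, because $\beta_j-b^*$ is a slope of $V^*$.

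Apply Lemma 6(ii) conditionally on $\boldsymbol X_{-j}$, on the event $\mathcal G=\{|\tilde U|,|U^*|\le C\}$ with $C$ large. Lemma 2(ii) removes the restriction to $\mathcal G$ and gives

$$(\tilde b_j-b^*)^2+\|\tilde U-U^*\|^2+(\tilde v-v^*)^2\le C\varepsilon_1^{1/10}.$$

Take $\varepsilon=\varepsilon_1^{1/20}$. ∎

#### A.2.4 Proof of Theorem 1

Condition on parts 1 to 3 of the sample, and assume the events of Lemmas 5 and 7. Then $\max_l|\tilde b_l-\beta_l|\le C\varepsilon$. Also, $V^*$ is uncorrelated with $\boldsymbol X_D$, and $|\mathrm{Cov}(V^*,X_k)|\le C\varepsilon$ for every $k$ by Lemma 2(i). This yields the following property.

**(D)** Every form $V$ with $\|V-V^*\|\le C\varepsilon$ is $\varepsilon$-diffuse relative to $(\boldsymbol L,\tilde v)$, provided that each $L_i$ has bounded norm and involves a bounded number of features outside $D$.

Choose $m_0$ so that $c_1(m_0+1)/10>1/2$.

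*Part (i): the anchor equation.* By Lemma 6(i) and compactness, the Gram matrices defining (4) are uniformly invertible for $b$ near $\beta_j$ and $u$ in the support of $\chi$. The residual in braces has $L^2(\hat\phi)$ norm at least $c$ there. Since $|\sigma_{\tilde v}^{(\nu)}(y)|\le C_\nu e^{-|y|}$ for $\nu\ge1$, the function $\psi_b(x,u)$ and its derivatives of any fixed order are bounded.

Put $V=\eta-\beta_j\hat R-\hat U$ and $\Delta=\mu_j-\hat\mu_j$. The forms $\hat U$, $V$ and $\Delta$ do not involve $X_j$. They satisfy $\|V-V^*\|\le C\varepsilon$ and $\|\Delta\|\le C\zeta_n$, and $\Delta$ involves at most $2K$ features. Let $\phi$ be the density of $R$. Since $\hat R=R+\Delta$,

$$E\Psi_{\beta_j}=E\int F(x,\hat U,V)\,\phi(x-\Delta)\,dx,$$

where

$$F(x,u,y)=\psi_{\beta_j}(x,u)\{\sigma(\beta_jx+u+y)-\sigma_{\tilde v}(\beta_jx+u)\}.$$

Up to an error of $L^1(dx)$ norm at most $C\Delta^2$,

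$$\phi(\cdot-\Delta)=\hat\phi+(\phi-\hat\phi)-\Delta\phi'.$$

We apply Lemma 4 to each of these three terms, using (D).

- The function $\int F(x,u,y)\hat\phi(x)dx$ satisfies (A5) with $m'=m$. The case $\nu=0$ follows from the definition of $\sigma_{\tilde v}$. The other cases are the normal equations of (4).
- The function $\zeta_n^{-1}\int F(x,u,y)(\phi-\hat\phi)(x)dx$ has bounded derivatives and satisfies (A5) with $m'=0$.
- The function $\ell\int F(x,u,y)\phi'(x)dx$ satisfies (A5) with $m'=0$. We use it with $\boldsymbol L=(\hat U,\Delta/\zeta_n)$.

It follows that

$$|E\Psi_{\beta_j}|\le C\big(\varepsilon^{(m+1)/10}+\zeta_n\varepsilon^{1/10}+\zeta_n^2\big)=o(n^{-1/2}). \tag{A6}$$

Next consider $E\partial_b\Psi_b$ at $b=\beta_j$. The term containing $\partial_b\psi_b$ is $o(1)$, by Lemma 4 with $m'=0$ and $\boldsymbol L=(\hat R,\hat U)$. The other term is

$$-E\int\psi_{\beta_j}(x,\hat U)\,x\sigma_{\tilde v}'(\beta_jx+\hat U)\,\hat\phi(x)dx+o(1).$$

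The inner integral equals $\chi(\hat U)$ times the squared norm of the residual in (4). Since $\|\hat U\|\le B+o(1)$, we have $\chi(\hat U)=1$ with probability at least $1/2$. Hence $|E\partial_b\Psi_b|\ge c$ at $\beta_j$.

The same argument gives $E\psi_{\beta_j}^2\ge c$. As $\psi$ is bounded and $E\eta^2\le B^2$, we obtain $E\Psi_{\beta_j}^2\ge E[\psi_{\beta_j}^2\sigma'(\eta)]\ge c$.

*Part (ii): the ratio equation.* Let $l\ne j$ and $r=\beta_l/\beta_j$. Now put $V=\eta-\tilde\eta_r$, so that again $\|V-V^*\|\le C\varepsilon$. Both $\eta$ and $\tilde\eta_r$ are functions of the variables on which $\mu_{l,r}$ conditions. Therefore

$$E\Omega_r=E\big[(\mu_{l,r}-\hat\mu_{l,r})\{\sigma(\tilde\eta_r+V)-\sigma_{\tilde v}(\tilde\eta_r)\}\big].$$

By (5) and Lemma 5, $(\mu_{l,r}-\hat\mu_{l,r})/\zeta_n$ is a smooth function of at most $4K+2$ features, whose derivatives grow at most linearly. Apply Lemma 4 with $m'=0$, taking $\boldsymbol L$ to consist of these features and $\tilde\eta_r$. This gives

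$$|E\Omega_r|\le C\zeta_n\varepsilon^{1/10}=o(n^{-1/2}). \tag{A7}$$

The same lemma shows that the term of $E\partial_r\Omega_r$ containing $\partial_r\hat\mu_{l,r}$ is $o(1)$. Thus

$$E\partial_r\Omega_r=-\tilde b_jE\big[(X_l-\mu_{l,r})^2\sigma_{\tilde v}'(\tilde\eta_r)\big]+o(1).$$

The conditional variance of $X_l$ is $\cosh^{-2}Q_r$ in the binary case, and the reciprocal of the denominator in (5) in the continuous case. So $X_l-\mu_{l,r}$ has second moment at least $c$, and its fourth moment is bounded. Since $\eta$ and $\tilde\eta_r$ have bounded norms, $|E\partial_r\Omega_r|\ge c$ and $E\Omega_r^2\ge c$.

*Part (iii): normality.* On a fixed neighborhood of the true value, each score and its first two derivatives are dominated by a variable with bounded fourth moment. By Chebyshev's inequality, with high probability each empirical equation is strictly monotone on its search interval. It has one root there, at distance $O_P(n^{-1/2})$ from the true value.

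Taylor's formula, (A6), (A7) and the Berry-Esseen theorem show that both studentized roots are asymptotically standard normal. Their standard errors are of exact order $n^{-1/2}$. The two roots are conditionally independent, and

$$\hat\beta_l-\beta_l=\beta_j(\hat r-r)+r(\hat\beta_j-\beta_j)+O_P(n^{-1}).$$

This proves the conditional assertion for $l=j$ and for $l\ne j$. All bounds are uniform in $P$, in $l$, and on the conditioning event, so averaging proves the theorem. ∎

### A.3 Proof of impossibility above the threshold

Assume now that $(d-1)\tanh\theta>1$, which forces $d\ge3$. Constants may also depend on $\lambda,b_1,b_2$.

#### A.3.1 A group of features with two phases

We need a quantitative form of the known two-phase behavior on random regular graphs.²¹

**Lemma 8.** *There is $x_*\in(0,1)$ such that, for every large even $M$, some simple $d$-regular graph on $M$ nodes has the following property. Under the Ising model with all interactions equal to $\theta$ and no field, the average spin $\bar Z$ satisfies*

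$$P\big(\big||\bar Z|-x_*\big|>M^{-1/2}\log M\big)\le M^Ce^{-c\log^2M}.$$

*Proof.* Let $\mathcal H$ denote entropy. For $x\in[-1,1]$, define

$$\mathcal B(x)=\max_\pi\Big[\frac d2\{\theta E_\pi(zz')+\mathcal H(\pi)\}-(d-1)\mathcal H(\bar\pi)\Big].$$

The maximum is over symmetric laws $\pi$ on $\{\pm1\}^2$ whose marginal $\bar\pi$ has mean $x$. Let $\mathcal Z(x)$ be the contribution to the partition function from configurations with average $x$.

Generate a multigraph by ordering the $dM$ half-edges uniformly and pairing consecutive ones. At most $e^{M\mathcal H(\bar\pi)}$ configurations have average $x$. For each of them, the sequence of half-edge spins is uniform on a set of size at least $M^{-C}e^{dM\mathcal H(\bar\pi)}$. At most $M^Ce^{dM\mathcal H(\pi)/2}$ of these sequences have symmetrized pair frequencies $\pi$. Summing over $\pi$ gives

$$E\mathcal Z(x)\le M^Ce^{M\mathcal B(x)}.$$

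The multigraph is simple with probability bounded away from zero.²⁴ By Markov's inequality, some simple graph satisfies $\mathcal Z(x)\le M^Ce^{M\mathcal B(x)}$ for all $x$, with a larger $C$.

Ruozzi's theorem²⁵ states that the log partition function of a ferromagnetic Ising model on any finite graph is at least its Bethe functional, evaluated at any locally consistent node and edge marginals. With the same $\pi$ on every edge, this functional is $M$ times the bracket above. Hence

$$P(\bar Z=x)\le M^C\exp[-M\{\max\mathcal B-\mathcal B(x)\}]. \tag{A8}$$

For $|x|<1$, the maximizing $\pi$ is proportional to $\exp\{\theta zz'+h(z+z')\}$, where $\operatorname{artanh}x=h+\mathcal M_\theta(h)$. Differentiation gives

$$\mathcal B'(x)=-dh+(d-1)\operatorname{artanh}x=(d-1)\mathcal M_\theta(h)-h .$$

By (A1), $\mathcal M_\theta$ is odd, bounded and strictly concave on $(0,\infty)$, with slope $\tanh\theta$ at zero. Since $(d-1)\tanh\theta>1$, the last expression has exactly one positive zero, and its derivative there is negative. So $\mathcal B$ has exactly two maximizers $\pm x_*$, and

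$$\max\mathcal B-\mathcal B(x)\ge c(|x|-x_*)^2 .$$

Substitute this into (A8) and sum over $x$. ∎

#### A.3.2 Proof of Theorem 2

*Part (i): the features.* Take $M=2\lceil n^{4.3}\rceil$ in Lemma 8. Add the field $-t_n/M$ at every node, where $t_n=1.6(\log n)/x_*$. This reweights the law by $e^{-t_n\bar Z}$, which changes probabilities by at most a power of $n$. Define

$$I=1\{\bar Z>0\},\qquad S=\frac{\bar Z+x_*}{2x_*}.$$

By Lemma 8 and the symmetry of the zero-field model, the reweighted model satisfies

$$q:=P(I=1)=(1+o(1))\,n^{-3.2},\qquad E(S-I)^2\le C(\log M)^2/M . \tag{A9}$$

Take $N=\lceil n^{4.3}\rceil$ independent copies of this group, with variables $(I_k,S_k)$. Add an independent $X_1\sim N(0,1)$ and an independent symmetric sign $X_2$. This uses fewer than $n^9$ features for large $n$. Fill the remaining positions with independent symmetric signs having zero coefficients. Assumptions 1 and 2 hold, and $P_0\in\mathcal P$.

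*Part (ii): the prior.* The logistic characteristic function is $\varphi_0(t)=\prod_{k\ge1}(1+t^2/k^2)^{-1}$. Therefore

$$\frac{\varphi_0(\lambda t)}{\varphi_0(t)}=\exp\Big\{\int_{\mathbb R}(\cos tx-1)\sum_{k\ge1}\frac{e^{-k|x|/\lambda}-e^{-k|x|}}{|x|}\,dx\Big\}.$$

The sum is nonnegative, so this is the characteristic function at time one of a symmetric Lévy process $(V_t)$. It satisfies $EV_t^2=\tau^2t$ with $\tau^2=(\lambda^2-1)\pi^2/3$, and $EV_t^4\le Ct$ for $t\le1$. A logistic variable plus an independent $V_1$ has the law of $\lambda$ times a logistic variable. Thus $V_1$ satisfies (2).

Put $\eta_0=b_1X_1+b_2X_2$. Draw $u_1,\dots,u_N$ independently from the law of $V_{1/(Nq)}$, and let

$$\eta=\lambda\eta_0+\sum_ku_kS_k,\qquad \eta^\circ=\lambda\eta_0+\sum_ku_kI_k .$$

The first predictor is affine in the features and defines our prior. The second is used only for comparison. Averaging over the features and the prior, (A9) gives

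$$E(\eta-\eta^\circ)^2=\frac{\tau^2}{q}E(S-I)^2=O(n^{-1.1}\log^2n). \tag{A10}$$

Given the $u_k$, the second moment of $\eta^\circ$ is

$$\lambda^2(b_1^2+b_2^2)+q(1-q)\sum_ku_k^2+q^2\Big(\sum_ku_k\Big)^2 .$$

Under the prior, $q\sum_ku_k^2$ has mean $\tau^2$ and variance $O(q)$, and the last term has mean $q\tau^2$. By (6) and (A10), Assumption 3 holds with prior probability $1-o(1)$.

Let $\Pi$ be the prior conditioned on that event. Conditioning changes the law of the data by $o(1)$ in total variation, so it suffices to treat the unconditioned prior.

*Part (iii): indistinguishability.* The Kullback-Leibler divergence between Bernoulli laws with logits $y$ and $y'$ is at most $(y-y')^2/8$. By (A10) and Pinsker's inequality, replacing $\eta$ by $\eta^\circ$ changes the law of the $n$ observations by $o(1)$ in total variation.

Let $\mathcal E$ be the event that no group has $I_k=1$ in two different observations. It depends only on the features, and

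$$P(\mathcal E^c)\le n^2Nq^2=O(n^{-0.1}).$$

Condition on features in $\mathcal E$. Different observations then involve disjoint sets of the $u_k$. After integration over the prior, the responses generated by $\eta^\circ$ are independent. Observation $i$ has success probability

$$E\,\sigma\big(\lambda\eta_0^{(i)}+V_{t_i}\big),\qquad t_i=\frac1{Nq}\sum_kI_k^{(i)} .$$

At $t_i=1$ this equals $\sigma(\eta_0^{(i)})$, by (2). The increments of $(V_t)$ are independent and centered, and $\sigma''$ is bounded. Taylor's formula therefore bounds the difference from $\sigma(\eta_0^{(i)})$ by $C|t_i-1|$.

Bounding each Bernoulli divergence by the chi-square divergence, the conditional Kullback-Leibler divergence from $P_0^{\,n}$ is at most

$$C\sum_{i=1}^n\frac{(t_i-1)^2}{\sigma'(\eta_0^{(i)})}.$$

The variables $t_i$ and $\eta_0^{(i)}$ are independent, $E(t_i-1)^2\le1/(Nq)$, and $E\{1/\sigma'(\eta_0)\}<\infty$. The expectation of this bound is therefore at most $Cn/(Nq)=O(n^{-0.1})$. Pinsker's inequality and the bound on $P(\mathcal E^c)$ complete the proof. ∎
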